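# Outcome-Dependent Rates in Adaptive Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Rakhlin and Sridharan certify an adaptive regret bound by subtracting it from a sequential Rademacher process. A bound that depends on the features is evaluated along the same binary tree as the process. We ask whether this can also be done for bounds that depend on the outcomes, as gradient-dependent bounds do. We show that it cannot, and we determine the size of the error.

A convex rate that passes the test may have to be inflated by $\Theta(\sqrt n)$ before it is achievable, which is the factor obtained by always predicting zero. Up to logarithms, the same loss occurs with trees of any fixed arity, and it occurs for rates that depend only on the second-moment matrix. For second-order rates within a factor $K$ of the empirical Rademacher complexity, the worst-case loss is $e^{\Theta(K^2)}$, independently of horizon and dimension. In particular, dyadic and general decoupling constants can be exponentially far apart.

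## 1 Introduction

Much of the minimax theory of online learning rests on a reduction to coin flips. An adversary may use any distribution on each round, yet one that walks down a binary tree with fair coins forces at least half as much regret in linear games [2]. This is why sequential Rademacher complexity describes uniform regret bounds.

Foster, Rakhlin and Sridharan [1] extended the reduction to adaptive bounds, and their symmetrization lemma treats features and outcomes differently. The features in the rate are those of the tree $\mathbf x$ that drives the Rademacher process. The outcomes in the rate come from a separate tree $\mathbf y'$. For a rate $\mathcal B$ that depends only on outcomes, the lemma therefore sees nothing but $\inf\mathcal B$. The one outcome-dependent example in [1], a PAC-Bayes bound, needs its own argument. Since the bounds of AdaGrad and its relatives [8, 9] depend on outcomes, it is natural to ask:

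> *Can the two trees be taken equal? If not, how large is the error, and do trees with more branches remove it?*

We measure the error by the factor needed to make a rate achievable once it has passed the test. Our answers are as follows.

| Rates | Test | Worst-case factor |
|---|---|---|
| convex | Rademacher trees | $\Theta(\sqrt n)$ |
| convex | $k$-ary trees, any fixed $k$ | between $c\sqrt{n/\log n}$ and $\sqrt{2n}$ |
| convex and second-order | Rademacher trees | between $c\sqrt n/\log^{5/2}n$ and $\sqrt{2n}$ |
| second-order, at most $K\widehat{\mathcal R}$ | Rademacher trees of all depths | $e^{\Theta(K^2)}$ |

Here $\widehat{\mathcal R}$ is the empirical Rademacher complexity. The idea behind the lower bounds is that a coin-flipping adversary can steer toward a good comparator only by also playing directions that it later discards. A rate can charge for those directions. A general adversary can discard them almost without trace.

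### 1.1 Framework

We consider online linear optimization in a finite-dimensional normed space. Let $\mathcal Y$ be its unit ball and $\mathcal F$ the dual unit ball. On round $t=1,\dots,n$ the learner picks $\hat y_t\in\mathcal F$ and then sees $y_t\in\mathcal Y$.

A *rate* is a bounded function $\mathcal B:\mathcal Y^n\to[0,\infty)$ that is unchanged when any $y_t$ is replaced by $-y_t$. It is *achievable* if some possibly randomized learner guarantees
$$
\mathbb E\sum_{t=1}^n\langle \hat y_t,y_t\rangle+\Big\|\sum_{t=1}^n y_t\Big\|\le \mathcal B(y_{1:n})\qquad\text{for all }y_{1:n}.
$$
The left side is the regret to $\mathcal F$. A rate is *second-order* if it is a function of $\sum_t y_ty_t^\top$. With independent random signs $\sigma_t$, set
$$
\widehat{\mathcal R}(y_{1:n})=\mathbb E_\sigma\Big\|\sum_t\sigma_ty_t\Big\|.
$$

Throughout, $n\ge2$, the letters $c,C$ denote positive absolute constants, and every process of outcomes takes finitely many values.

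### 1.2 Related Work

Symmetrization for uniform rates is due to Rakhlin, Sridharan and Tewari [2], who also treated constrained adversaries [3]. For feature-dependent rates, binary trees suffice [1, 4, 6], and a recent instance is [7]. A one-tree inequality for outcome-dependent rates appears in a commented-out passage of the arXiv source of [1], but the text as it stands does not assert it. Our results refute that inequality, with any constant in place of its factor 2.

Rakhlin and Sridharan [4, Corollary 8] symmetrize rates that depend on both the outcomes and an unobserved tangent sequence. Lemma 2 below is a variant of their argument. Our question is what it costs to remove the tangent sequence.

The closest work on the last row of the table is ZigZag [5]. It shows that the UMD property suffices to achieve a multiple of $\widehat{\mathcal R}$, up to an additive logarithm. It also shows that a one-sided inequality on binary trees is necessary, and remarks that the separation between the two is mild in known examples. One-sided inequalities go back to Garling [10]. Cox and Veraar [11] study the related decoupling inequalities, and Cox and Geiss [12] raise the problem of passing from dyadic to general martingales. We know of no published exponential separation between the dyadic and general constants.

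Several ideas are borrowed. The contrast between binary trees and widely branching "bushes" comes from Bourgain and Rosenthal [13]. Norms built from incomparable segments come from Hagler's variant of the James tree space [14]. Our chain decompositions resemble the analysis of branching experts [15]. Lemma 4 is a form of the good-$\lambda$ inequality of Chang, Wilson and Wolff [16].

## 2 Tests for Achievability: General Setup

A *tree* $\mathbf y$ is a sequence of maps $\mathbf y_t:\{\pm1\}^{t-1}\to\mathcal Y$. We write $\mathbf y_t(\epsilon)$ for its value along a sequence $\epsilon$ of independent random signs.

**Definition 1.** A rate passes the *Rademacher test* if, for every tree,
$$
\mathbb E\Big[\Big\|\sum_t\epsilon_t\mathbf y_t(\epsilon)\Big\|-\mathcal B(\mathbf y_{1:n}(\epsilon))\Big]\le0 .
$$
It passes the *$k$-ary test* if $\mathbb E\|\sum_t y_t\|\le\mathbb E\mathcal B(y_{1:n})$ for every $\mathcal Y$-valued martingale difference sequence on a finite filtration whose atoms split into at most $k$ atoms per round. The branching probabilities are arbitrary.

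The Rademacher test is exactly the condition for $\mathcal B$ to be achievable as a function of the *features*, with linear loss and labels $\pm1$ [4, Lemma 9]. The following quantity is thus also the cost of transferring a bound from features to gradients.

**Definition 2.** $\operatorname{gap}(\mathcal B)=\inf\{\kappa\ge 0:\kappa\mathcal B\text{ is achievable}\}$.

A one-tree version of the symmetrization lemma of [1] would say that passing the Rademacher test implies $\operatorname{gap}(\mathcal B)\le2$. The elementary bound is much weaker.

**Lemma 1.** *An achievable rate passes every $k$-ary test, and for $k\ge2$ the $k$-ary test implies the Rademacher test. If $\mathcal B$ passes the Rademacher test, then $\mathcal B\ge\widehat{\mathcal R}$ and the learner $\hat y_t=0$ achieves $\sqrt{2n}\,\mathcal B$.*

Any process of outcomes can be written as $y_t=g_t(y_{1:t-1},U_t)$ with independent uniform variables $U_t$. Its *tangent sequence* is $y'_t=g_t(y_{1:t-1},U'_t)$, where $U'$ is an independent copy of $U$.

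**Lemma 2.** *Let $\mathcal B$ be convex and pass the Rademacher test. If $\mathbb E\mathcal B(y')\le\Lambda\,\mathbb E\mathcal B(y)$ for every $\mathcal Y$-valued process $y$, then $\operatorname{gap}(\mathcal B)\le1+\Lambda$.*

For convex additive rates $b+\sum_t\phi(y_t)$ we have $\Lambda=1$, so the factor 2 is valid for them.

## 3 Probabilistic Tools

We begin with two scalar inequalities, the first of which is standard. For a real martingale difference sequence $(Z_t)$, write $M_t=\sum_{s\le t}Z_s$, $S_t^2=\sum_{s\le t}Z_s^2$ and $M^*=\max_t|M_t|$. Call a sequence *dyadic* if its $t$-th term is $\epsilon_t$ times a function of $\epsilon_{1:t-1}$.

**Lemma 3.** *(a) If $Z$ is dyadic and $\eta,r>0$, then*
$$
P\big(\exists t:\ \eta|M_t|-\eta^2S_t^2/2\ge r\big)\le2e^{-r}.
$$
*In particular, $P(\exists t:|M_t|\ge u,\ S_t^2\le v)\le2e^{-u^2/(2v)}$ for $u,v>0$.*

*(b) If $|Z_t|\le4$ and $0<\eta\le1/8$, then $P(\eta|M_n|-\eta^2S_n^2\ge r)\le2e^{-r}$.*

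**Lemma 4.** *If $Z$ is dyadic and $\lambda>2$, then*
$$
\mathbb E(M^*-\lambda S_n)_+\le\gamma(\lambda)\,\mathbb EM^*,\qquad \gamma(\lambda)=2\lambda e^{-(\lambda-2)^2/2}.
$$

The next two results are maximal inequalities over paths. Let $V_t=[N]^t$ be the set of words of length $t$, and let $V=V_1\cup\dots\cup V_n$. Write $u\preceq v$ if $u$ is a prefix of $v$. An *antichain* is a set of pairwise incomparable words. A *segment* is a nonempty set $\{w:u\preceq w\preceq v\}$, and $u$ is its *top*. For $z\in\mathbb R^V$ and $I\subseteq V$, put
$$
z(I)=\sum_{v\in I}z_v,\qquad \|z\|_{\rm path}=\max_{u\in V}\Big|\sum_{v\preceq u}z_v\Big|.
$$
The constants below do not depend on $N$.

**Proposition 5.** *Let $x\in\mathbb R^V$ be random. Suppose that its levels $(x_v)_{v\in V_t}$, $t=1,\dots,n$, form a martingale difference sequence with $\ell_1$ norms at most $2$. Let $\mu=\max_A\sum_{v\in A}|x_v|$, where $A$ ranges over antichains. Then*
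$$
\mathbb E\|x\|_{\rm path}\le C\sqrt{n\log n}\,(1+\mathbb E\mu).
$$
*If the sequence of levels is dyadic, then $\mathbb E\|x\|_{\rm path}\le3\sqrt n\,(1+\mathbb E\mu)$.*

Proposition 5 ties round $t$ to level $t$. A second-order rate cannot see the order of the rounds, so it needs a different inequality. Define
$$
Q(y_{1:n})=\max\ \sum_i\frac1{|I_i|}\sum_{t=1}^n y_t(I_i)^2,
$$
where the maximum is over families of segments $(I_i)$ with pairwise incomparable tops.

**Proposition 6.** *For every tree $\mathbf y$ with values in the unit ball of $\|\cdot\|_{\rm path}$,*
$$
\mathbb E\Big\|\sum_t\epsilon_t\mathbf y_t(\epsilon)\Big\|_{\rm path}\le2+C\log^{5/2}n\cdot\mathbb E\sqrt{n\,Q(\mathbf y_{1:n}(\epsilon))}.
$$

The last tool supplies the hypothesis of Lemma 2. Say that a second-order rate is *$K$-tight* if it is one function of $\sum_ty_ty_t^\top$ used at all horizons, it passes the Rademacher test at all horizons, and $\mathcal B\le K\widehat{\mathcal R}$. By Lemma 1, $K\ge1$.

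**Proposition 7.** *If a $K$-tight second-order rate exists, then every $\mathcal Y$-valued process satisfies*
$$
\mathbb E\widehat{\mathcal R}(y')\le CK^3e^{K^2/2}\;\mathbb E\widehat{\mathcal R}(y).
$$

## 4 Achievable and Unachievable Bounds

Against a martingale difference sequence $y$, every learner has expected loss zero. Hence
$$
\operatorname{gap}(\mathcal B)\ \ge\ \frac{\mathbb E\|\sum_ty_t\|}{\mathbb E\mathcal B(y_{1:n})}.\tag{1}
$$
We apply this to three families of rates.

### 4.1 Convex Rates

**Theorem 8.** *(a) For every $n$, there are a normed space and a convex rate that passes the Rademacher test and has gap at least $\sqrt n/24$.*

*(b) For every $n$ and $k\ge2$, there are a normed space and a convex rate that passes the $k$-ary test and has gap at least $c\sqrt{n/\log n}$.*

By Lemma 1, part (a) is optimal up to a constant. The constant in (b) does not depend on $k$, so letting the arity grow as any function of $n$ does not help. Both parts use the following adversary.

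**Example 4.1 (Random Path).** Let $N\ge2$. Draw a uniform word of length $n$, and let $a_t$ be its prefix of length $t$. Play
$$
y_t=e_{a_t}-\frac1N\sum_{i=1}^N e_{(a_{t-1},i)} .
$$
This is a martingale difference sequence with $\|y_t\|_{\rm path}\le1$, $\|y_t\|_1\le2$ and $\|\sum_ty_t\|_{\rm path}\ge n/2$. Each discarded word receives weight only $1/N$.

### 4.2 Second-Order Rates

The rate in Theorem 8 depends on the order of the outcomes. The failure persists without that dependence.

**Theorem 9.** *For every $n$, there are a normed space and a convex second-order rate that passes the Rademacher test and has gap at least $c\sqrt n/\log^{5/2}n$.*

The space is $(\mathbb R^V,\|\cdot\|_{\rm path})$, which is isometric to $\ell_\infty^{|V|}$. So this is a problem of prediction with expert advice, with experts in opposite pairs.

### 4.3 Second-Order Rates Near the Empirical Rademacher Complexity

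Every rate that passes the test is at least $\widehat{\mathcal R}$. If a second-order rate is close to this floor, the test does give a guarantee independent of horizon and dimension. The price is exponential.

**Theorem 10.** *(a) Every $K$-tight second-order rate has gap at most $CK^4e^{K^2/2}$ at every horizon.*

*(b) For every sufficiently large $K$, there are a normed space and a convex $K$-tight second-order rate whose gap at some horizon is at least $e^{K^2/4-CK}$.*

The example for (b) uses a coordinatewise rate of the kind achieved by diagonal AdaGrad.

**Example 4.2 (Hidden Jumps).** Index the coordinates by sign strings of length $0,\dots,h-1$. For $a\in\{\pm1\}^h$, split the proper prefixes of $a$ into
$$
H(a)=\{a_{1:i-1}:a_i=+1\},\qquad T(a)=\{a_{1:i-1}:a_i=-1\}.
$$
Let
$$
\mathcal F=\Big\{f:\sum_{v\in H(a)}|f_v|\le1\text{ for all }a\Big\},\qquad \|z\|=\max_{f\in\mathcal F}\langle f,z\rangle .
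$$
With $S_v=(\sum_ty_{t,v}^2)^{1/2}$, the rate is $\mathcal B(y)=(K/\sqrt2)\,\|S\|$.

The adversary lets one coordinate at a time drift slowly, compensated by a rare jump. It chooses the next coordinate so that those which jump end up in $H(a)$, where the norm is at most the $\ell_\infty$ norm. Those which only drift end up in $T(a)$, where the norm is the $\ell_1$ norm.

The direction of each outcome is known in advance. The lower bound therefore also applies to supervised learning with linear loss, labels in $[-1,1]$, and the gradient-weighted rates of [5]. The same space separates dyadic from general martingale inequalities.

**Corollary 11.** *For every sufficiently large $K$ there is a finite-dimensional normed space in which $K\widehat{\mathcal R}$ passes the Rademacher test at all horizons, while some martingale difference sequences $y$ and $d$ satisfy*
$$
\frac{\mathbb E\|\sum_ty_t\|}{\mathbb E\widehat{\mathcal R}(y)}\ge e^{K^2/4-CK},
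\qquad
\frac{\mathbb E\|\sum_td_t\|}{\mathbb E\|\sum_td'_t\|}\ge e^{K^2/8-CK}.
$$

In the terminology of [10, 11, 12], the dyadic decoupling constant for first moments is at most $K$. The UMD$^-$ constant and the general decoupling constant are both exponential in $K^2$.

## 5 Relaxations for Outcome-Dependent Rates

The positive results can be expressed through the adaptive relaxations of [1]. By Theorem 8, the random playout cannot in general be restricted to martingales of bounded arity. We let it range over all processes $z_{t+1:n}$ in $\mathcal Y$:
$$
\mathbf{Rel}(y_{1:t})=\sup_z\mathbb E\Big[\Big\|\sum_{s\le t}y_s+\sum_{s>t}(z_s-\mathbb E_{s-1}z_s)\Big\|-\kappa\mathcal B(y_{1:t},z_{t+1:n})\Big].
$$
Here $\mathbb E_{s-1}$ conditions on the earlier outcomes.

**Lemma 12.** *The learner that minimizes $\sup_{y_t}[\langle\hat y_t,y_t\rangle+\mathbf{Rel}(y_{1:t})]$ on each round has regret at most $\kappa\mathcal B(y_{1:n})+\mathbf{Rel}(\emptyset)$.*

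This strategy is not computationally efficient. We also leave open the logarithmic factors in Theorems 8(b) and 9, and the coefficient of $K^2$ in Theorem 10, which lies between $1/4$ and $1/2$. All our examples are high-dimensional, and we have not determined the worst-case gap as a function of the dimension.

## References

[1] D. J. Foster, A. Rakhlin, K. Sridharan. Adaptive online learning. *NIPS*, 2015. arXiv:1508.05170.

[2] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *JMLR* 16, 2015.

[3] A. Rakhlin, K. Sridharan, A. Tewari. Online learning: stochastic and constrained adversaries. arXiv:1104.5070.

[4] A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925.

[5] D. J. Foster, A. Rakhlin, K. Sridharan. ZigZag: a new approach to adaptive online learning. *COLT*, 2017.

[6] D. J. Foster, A. Rakhlin, K. Sridharan. Online learning: sufficient statistics and the Burkholder method. *COLT*, 2018.

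[7] F. Chen, J. Qian, A. Rakhlin, N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.

[8] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12, 2011.

[9] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 2007.

[10] D. J. H. Garling. Random martingale transform inequalities. *Probability in Banach Spaces 6*, 1990.

[11] S. Cox, M. Veraar. Vector-valued decoupling and the Burkholder–Davis–Gundy inequality. arXiv:1107.2218.

[12] S. Cox, S. Geiss. On decoupling in Banach spaces. *J. Theoret. Probab.* 34, 2021.

[13] J. Bourgain, H. P. Rosenthal. Martingales valued in certain subspaces of $L^1$. *Israel J. Math.* 37, 1980.

[14] J. Hagler. A counterexample to several questions about Banach spaces. *Studia Math.* 60, 1977.

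[15] E. Gofer, N. Cesa-Bianchi, C. Gentile, Y. Mansour. Regret minimization for branching experts. *COLT*, 2013.

[16] S.-Y. A. Chang, J. M. Wilson, T. H. Wolff. Some weighted norm inequalities concerning the Schrödinger operators. *Comment. Math. Helv.* 60, 1985.

[17] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Math.* 58, 1976.

[18] K. Fan. Minimax theorems. *PNAS* 39, 1953.

## Appendix A: Tests and Achievability

We use Khintchine's inequality in the form $(\sum_t b_t^2)^{1/2}\le\sqrt2\,\mathbb E|\sum_t\sigma_tb_t|$ [17]. We also use that $\widehat{\mathcal R}$ is a seminorm satisfying the contraction principle: $\widehat{\mathcal R}((b_ty_t)_t)\le\widehat{\mathcal R}(y)$ whenever all $|b_t|\le1$.

**Proof of Lemma 1.** The first claim follows from (1). For the second, apply the $k$-ary test to $(\epsilon_t\mathbf y_t(\epsilon))_t$ and use sign invariance. Constant trees give $\mathcal B\ge\widehat{\mathcal R}$. Finally, if $f\in\mathcal F$ norms $\sum_ty_t$, then
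$$
\Big\|\sum_ty_t\Big\|\le\sqrt n\Big(\sum_t\langle f,y_t\rangle^2\Big)^{1/2}\le\sqrt{2n}\,\widehat{\mathcal R}(y).\qquad\blacksquare
$$

**Proof of Lemma 2.** Generate $(y,y')$ by drawing independent uniforms $U_t^+,U_t^-$ and signs $\epsilon_t$, and setting $U_t=U_t^{\epsilon_t}$ and $U'_t=U_t^{-\epsilon_t}$. Given all the variables $U_t^\pm$, the sequences
$$
\mathbf u_t=g_t(y_{1:t-1},U_t^+),\qquad \mathbf v_t=g_t(y_{1:t-1},U_t^-)
$$
are trees. With $\chi_t^\pm=\mathbf 1\{\epsilon_t=\pm1\}$,
$$
y_t=\chi_t^+\mathbf u_t+\chi_t^-\mathbf v_t,\qquad y'_t=\chi_t^-\mathbf u_t+\chi_t^+\mathbf v_t.\tag{2}
$$
So $y_t-y'_t=\epsilon_t(\mathbf u_t-\mathbf v_t)$. Apply Jensen's inequality, then the test to $(\mathbf u-\mathbf v)/2$, and then sign invariance and convexity:
$$
\mathbb E\Big\|\sum_t(y_t-\mathbb E_{t-1}y_t)\Big\|\le\mathbb E\Big\|\sum_t(y_t-y'_t)\Big\|\le2\,\mathbb E\mathcal B\Big(\frac{y-y'}2\Big)\le\mathbb E\mathcal B(y)+\mathbb E\mathcal B(y').
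$$
Thus $\mathbf{Rel}(\emptyset)\le0$ for $\kappa=1+\Lambda$. Lemma 12, proved independently in Appendix B, completes the proof. $\blacksquare$

**Proof of Lemma 3.** Since $\cosh s\le e^{s^2/2}$, the processes $\exp(\pm\eta M_t-\eta^2S_t^2/2)$ are supermartingales. Ville's inequality gives (a), and the special case takes $\eta=u/v$. For (b), argue in the same way using $e^{s-s^2}\le1+s$ for $|s|\le1/2$, as in [9]. $\blacksquare$

**Proof of Lemma 4.** Fix $u>0$, and let $\nu$ be the first time at which $|M_t|>u/\lambda$. On the event $\{\lambda S_n<u<M^*\}$ every increment has modulus less than $u/\lambda$, so $|M_\nu|\le2u/\lambda$. After time $\nu$ the martingale must then move by $(\lambda-2)u/\lambda$, with quadratic variation at most $u^2/\lambda^2$. Lemma 3(a), applied conditionally at $\nu$, gives
$$
P(\lambda S_n<u<M^*)\le2e^{-(\lambda-2)^2/2}\,P(M^*>u/\lambda).
$$
Integrate over $u>0$. $\blacksquare$

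**Proof of Proposition 5, dyadic case.** Fix $\delta\in(0,2)$, and call $v$ *marked* if $|x_v|>\delta$. Put $x^\delta_v=\operatorname{sign}(x_v)\mathbf 1\{|x_v|>\delta\}$, so that $x=\int_0^2x^\delta\,d\delta$.

Process the marked words in order of length, breaking ties by a fixed rule. Append each word to a chain whose current last word is a prefix of it. If there is no such chain, start a new one. The last words of the chains always form an antichain, because two prefixes of one word are comparable and no longer word has been processed. So the final number $W$ of chains satisfies $W\le\mu/\delta$.

For $\eta>0$, let $D_i$ be the maximum over $l\ge0$ of
$$
\big|\text{sum of }x^\delta\text{ over the first }l\text{ words of chain }i\big|-\eta l .
$$
The prefixes of any word meet each chain in an initial part, and these parts have total length at most $n$. Hence
$$
\|x^\delta\|_{\rm path}\le\eta n+\sum_{i\le W}D_i.
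$$

The marks and chain assignments on level $t$ depend only on $\epsilon_{1:t-1}$, and each chain has at most one word per level. Conditionally on the creation of chain $i$, Lemma 3(a) gives $P(D_i\ge r)\le2e^{-2\eta r}$, so $D_i$ has conditional mean at most $1/\eta$. Taking $\eta=(\delta n)^{-1/2}$,
$$
\mathbb E\|x^\delta\|_{\rm path}\le\eta n+\frac{\mathbb E\mu}{\delta\eta}=\sqrt{n/\delta}\,(1+\mathbb E\mu).
$$
Integrating over $\delta$ gives the constant $2\sqrt2\le3$. $\blacksquare$

**Proof of Proposition 5, general case.** For a word $u$, let
$$
X_t(u)=\sum_{v\in V_t,\ v\succeq u}x_v .
$$
We first approximate all these sequences by polynomially many martingale difference sequences, and then chain along a path.

*Step 1: a short list.* Say that $u$ *wakes* on the first round $t$ with $\sum_{v\in V_t,\,v\succeq u}|x_v|>1/n$. At most $2n$ words of each length wake on a given round, so at most $2n^3$ words ever wake. Number them in order of waking, with a fixed rule for ties.

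Let $Y^i_t=X_t(u_i)$ if the $i$-th word $u_i$ woke before round $t$, and let $Y_t^i=0$ otherwise. Put $Y^0=0$. For each fixed $i\le2n^3$, $Y^i$ is a martingale difference sequence bounded by 2. Every word $u$ has an index $i$ with
$$
\sum_t|X_t(u)-Y^i_t|\le3,\tag{3}
$$
since the rounds before waking contribute at most 1 and the waking round at most 2.

Set $L=14\log n$. Let $J\ge0$ be the least integer with $2^J\ge\sqrt{n/L}$, and let
$$
\eta_j=\min\big\{1/8,\ 2^{3j/2}\sqrt{L/n}\big\},\qquad 0\le j\le J .
$$
By Lemma 3(b) and a union bound, with probability at least $1-1/n$,
$$
\Big|\sum_{t\in I}(Y^i_t-Y^{i'}_t)\Big|\le\frac L{\eta_j}+\eta_j\sum_{t\in I}(Y^i_t-Y^{i'}_t)^2\tag{4}
$$
for all $i,i',j$ and all time intervals $I$. Indeed, there are at most $n^{12}$ such choices. The complementary event contributes at most 2 to $\mathbb E\|x\|_{\rm path}$. Assume (4) from now on.

*Step 2: approximating a path.* Fix a word with prefixes $a_1,\dots,a_m$. Let $\mu_t$ be the largest sum of $|x_v|$ over an antichain of words $v\succeq a_t$. Then $\mu\ge\mu_1\ge\dots\ge\mu_m$.

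For $s\le t$, take the words of $V_t\setminus\{a_t\}$ that extend $a_s$, and add an optimal antichain for $\mu_t$. The result is an antichain of extensions of $a_s$. Therefore
$$
|X_t(a_s)-x_{a_t}|\le\mu_s-\mu_t .
$$
Let $\pi_j(t)$ be the least $s$ with $\lfloor2^j\mu_s\rfloor=\lfloor2^j\mu_t\rfloor$. Put $X^j_t=X_t(a_{\pi_j(t)})$, $X^{-1}_t=0$ and $\Delta^j_t=X^j_t-X^{j-1}_t$. Then
$$
|X^j_t-x_{a_t}|\le2^{-j},\qquad|\Delta^j_t|\le3\cdot2^{-j}.
$$

*Step 3: chaining.* The map $\pi_j$ is constant on each of at most $2^j(1+\mu)$ intervals. For $j\ge1$, so is $\pi_{j-1}$. On such an interval $I$, (3) shows that $\Delta^j$ is within $\ell_1$ distance 6 of some $Y^i-Y^{i'}$. By (4),
$$
\Big|\sum_{t\in I}\Delta^j_t\Big|\le6+\frac L{\eta_j}+\eta_j\big(18\cdot4^{-j}|I|+72\big)\le15+\frac L{\eta_j}+18\,\eta_j4^{-j}|I| .
$$
Sum over the intervals and use $L/\eta_j\le8L+2^{-3j/2}\sqrt{nL}$. This gives
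$$
\Big|\sum_{t\le m}\Delta^j_t\Big|\le(1+\mu)\Big[2^j(15+8L)+19\cdot2^{-j/2}\sqrt{nL}\Big].
$$
Now sum over $j\le J$ and add the remainder $n2^{-J}\le\sqrt{nL}$. Since $2^J\le1+2\sqrt{n/L}$,
$$
\Big|\sum_{t\le m}x_{a_t}\Big|\le C(1+\mu)\big(L+\sqrt{nL}\big)\le C\sqrt{n\log n}\,(1+\mu).\qquad\blacksquare
$$

**Proof of Proposition 6.** Write $y_t=\mathbf y_t(\epsilon)$. Every segment satisfies $|y_t(I)|\le2$. Define
$$
\omega_t(v)=\max\Big\{\frac1{|I|}\sum_{s\le t}y_s(I)^2:\ I\text{ a segment whose top is}\succeq v\Big\}\le4n .
$$
Let $J=\lceil\log_2(4n^4)\rceil$. For $0\le j\le J$, put $\theta_j=4n2^{-j}$ and $G^j_t=\{v:\omega_t(v)>\theta_j\}$. These sets are closed under prefixes, increase with $t$ and $j$, and depend only on $\epsilon_{1:t-1}$. Also $G^0_t=\emptyset$.

Let $a$ be the set of prefixes of some word. On round $t$, split $a$ into the possibly empty segments
$$
I^j_t=(a\cap G^j_t)\setminus G^{j-1}_t\quad(1\le j\le J)\qquad\text{and}\qquad a\setminus G^J_t .
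$$
The last one satisfies $|y_t(a\setminus G^J_t)|\le\sqrt{n\theta_J}\le1/n$, so it contributes at most 1 over all rounds. Now fix $j\ge1$.

*Step 1: variance.* Let $\ell=\lceil\log_2n\rceil+1$. Each $I^j_t$ is a disjoint union of at most $2\ell$ segments $D\subseteq a$ whose word lengths form a dyadic interval. The sizes of all such segments of $a$ add up to at most $\ell n$.

On the last round $t$ on which $D$ is used, its top lies outside $G^{j-1}_t$. So $\sum_{s\le t}y_s(D)^2\le\theta_{j-1}|D|$. By Cauchy–Schwarz,
$$
\sum_ty_t(I^j_t)^2\le2\ell\cdot\ell n\,\theta_{j-1}=4\ell^2n\,\theta_j .\tag{5}
$$

*Step 2: coding the path.* Insert the words of $G^j_n$ in the order in which they enter, taking shorter words first within a round and breaking ties by a fixed rule. A word joins its parent's chain if it is the first child of that parent to be inserted. Otherwise, or if it has length one, it starts a new chain. Number the chains in order of creation, and let $W$ be their final number.

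The chains end at distinct maximal words of $G^j_n$. These form an antichain, and each has $\omega_n>\theta_j$. Hence
$$
W\theta_j\le Q(y_{1:n}).\tag{6}
$$

A *code* of length $w\ge1$ is a vector $b\in\{0,\dots,n\}^w$. Let $A^b_t$ consist of the first $b_i$ words of chain $i$, for each $i\le w$, as far as they have been inserted by round $t$. For a fixed code,
$$
z^b_t=y_t(A^b_t\setminus G^{j-1}_t)
$$
depends only on $\epsilon_{1:t-1}$.

If $W=0$, every $I_t^j$ is empty. Otherwise, $a$ meets each chain in an initial part. The code of length $W$ that records the sizes of these parts has $A^b_t=a\cap G^j_t$. For this code, $z^b_t=y_t(I^j_t)$ on every round.

*Step 3: union bound.* Let $L=14\log n$. By Lemma 3(a), a fixed code of length $w$ satisfies both
$$
\sum_t(z^b_t)^2\le4\ell^2n\theta_j\qquad\text{and}\qquad\Big|\sum_t\epsilon_tz^b_t\Big|\ge\ell\sqrt{8n\theta_jwL}
$$
with probability at most $2e^{-wL}$. Summed over all $j$ and all codes, these probabilities total at most
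$$
2J\sum_{w\ge1}(n+1)^we^{-wL}\le1/n .
$$
Outside this event, (5) and (6) show that each scale contributes at most $\ell\sqrt{8nLQ}$, simultaneously for all paths. The path norm is then at most $1+J\ell\sqrt{8nLQ}$. On the event it is at most $n$. Taking expectations finishes the proof. $\blacksquare$

**Proof of Proposition 7.** We show that every tree $\mathbf x$ satisfies
$$
\mathbb E\widehat{\mathcal R}(\chi^-\mathbf x)\le\Lambda_0\,\mathbb E\widehat{\mathcal R}(\chi^+\mathbf x),\qquad\Lambda_0=CK^3e^{K^2/2},\tag{7}
$$
where products of sequences are taken termwise. Reflecting the tree gives the same inequality with the signs exchanged. Then (2) and contraction yield
$$
\mathbb E\widehat{\mathcal R}(y')\le\Lambda_0\,\mathbb E\big[\widehat{\mathcal R}(\chi^+\mathbf u)+\widehat{\mathcal R}(\chi^-\mathbf v)\big]\le2\Lambda_0\,\mathbb E\widehat{\mathcal R}(y).
$$

To prove (7), we generate each coin $\epsilon_t$ from a random walk. Let $\lambda=K+1/K\ge2$. With independent signs $\zeta_{t,i}$, put
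$$
\xi_t=m^{-1/2}\sum_{i=1}^m\zeta_{t,i},\qquad R_t=\mathbf 1\{|\xi_t|\ge\lambda\},\qquad\delta=P(R_t=1).
$$
Chebyshev's inequality gives $\delta\le1/4$. Since $\lambda^2\le K^2+3$, the central limit theorem lets us choose $m$ with $\delta\ge cK^{-1}e^{-K^2/2}$.

Independently, draw signs $\tau_t$ and Bernoulli variables $A_t$ with mean $1/(2(1-\delta))$. Set $\epsilon_t=+1$ if $A_t=1$ and $R_t=0$, and set $\epsilon_t=-1$ otherwise. The $\epsilon_t$ are independent fair signs, and
$$
A_t=\chi_t^++A_tR_t,\qquad\mathbb E[A_tR_t\mid\epsilon]=\frac\delta{1-\delta}\,\chi_t^- .\tag{8}
$$

Consider $nm$ rounds in $n$ blocks, where the vector $\tau_tA_t\mathbf x_t(\epsilon)/\sqrt m$ is played throughout block $t$. Given $(A,\tau)$, this is a $\mathcal Y$-valued tree in the signs $\zeta$. Its second-moment matrix equals that of $A\mathbf x$. The test and tightness therefore give
$$
\mathbb E\widehat{\mathcal R}(\xi A\mathbf x)=\mathbb E\Big\|\sum_t\tau_t\xi_tA_t\mathbf x_t\Big\|\le\mathbb E\mathcal B(A\mathbf x)\le K\,\mathbb E\widehat{\mathcal R}(A\mathbf x).
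$$
The equality holds because $\tau$ is independent of $(\xi,A,\epsilon)$.

Put $r=\mathbb E\widehat{\mathcal R}(AR\mathbf x)$. By contraction, the left side is at least $\lambda r$. By (8), the right side is at most $Kr+K\,\mathbb E\widehat{\mathcal R}(\chi^+\mathbf x)$. Hence
$$
r\le K^2\,\mathbb E\widehat{\mathcal R}(\chi^+\mathbf x).
$$
Jensen's inequality given $\epsilon$, together with (8), shows that $r\ge\delta\,\mathbb E\widehat{\mathcal R}(\chi^-\mathbf x)$. This proves (7). $\blacksquare$

**Proof of Theorem 8.** In part (a), take $k=2$. Let $N=2kn^2$, and let $P_t$ be the coordinate projection onto $V_t$. Equip $\mathbb R^V$ with the norm
$$
\|z\|=\max\Big\{\|z\|_{\rm path},\ \tfrac12\max_t\|P_tz\|_1\Big\}.
$$
Define
$$
\Phi(y)=\max_{A\text{ antichain},\ |A|\le N}\ \sum_t\sum_{v\in A\cap V_t}|y_{t,v}|,\qquad
\mathcal B(y)=\sum_t\|y_t-P_ty_t\|+b_n\big(1+\Phi(y)\big).
$$
Take $b_n=4\sqrt n$ in (a) and $b_n=C\sqrt{n\log n}$ in (b). This rate is convex and sign-invariant.

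Let $y$ be a $k$-ary martingale difference sequence in $\mathcal Y$. Given the past, $y_t$ has at most $k$ possible values. Let $E_t\subseteq V_t$ be the set of coordinates at which one of those values exceeds $1/n$ in modulus. The set $E_t$ is predictable, and $|E_t|\le2kn$.

Put $x_v=y_{t,v}\mathbf 1\{v\in E_t\}$ for $v\in V_t$. Then $x$ satisfies the hypotheses of Proposition 5, and its levels are dyadic if $y$ is. It has at most $N$ nonzero coordinates, so $\mu\le\Phi(y)$. The deleted coordinates contribute at most 1 to any path. Hence
$$
\Big\|\sum_ty_t\Big\|\le\sum_t\|y_t-P_ty_t\|+\|x\|_{\rm path}+1 .
$$
By Proposition 5, $\mathcal B$ passes the relevant test.

Now take $y$ from Example 4.1. Here $y_t=P_ty_t\in\mathcal Y$. An antichain contains at most one $a_t$, and all other coordinates have modulus at most $1/N$. So $\Phi(y)\le2$ and $\mathcal B(y)\le3b_n$. By (1), $\operatorname{gap}(\mathcal B)\ge n/(6b_n)$. $\blacksquare$

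**Proof of Theorem 9.** Take $N=n$, the norm $\|\cdot\|_{\rm path}$, and
$$
\mathcal B=2+C\log^{5/2}n\cdot\sqrt{nQ}.
$$
The quantity $Q$ depends only on $\sum_ty_ty_t^\top$, and $\sqrt Q$ is a maximum of seminorms. So $\mathcal B$ is convex and second-order. It passes the test by Proposition 6.

Take $y$ from Example 4.1, and consider a family of segments with incomparable tops. At most one top lies on the random path, and its segment contributes at most 1 to $Q$. Any other segment can have a nonzero coordinate only at its top, so it contributes at most $N^{-2}$. Fewer than $nN$ such tops have a nonzero coordinate. Thus $Q\le2$, and (1) gives the claim. $\blacksquare$

**Proof of Theorem 10.** (a) The convex rate $K\widehat{\mathcal R}$ dominates $\mathcal B$, so it passes the test. By Proposition 7 and Lemma 2, $CK^4e^{K^2/2}\widehat{\mathcal R}$ is achievable. Since $\widehat{\mathcal R}\le\mathcal B$, the claim follows.

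(b) Use Example 4.2 with
$$
\lambda=\frac K{\sqrt2}-1,\qquad h=\Big\lfloor\frac1{(\lambda+1)\gamma(\lambda)}\Big\rfloor .
$$
For large $K$ we have $\lambda>2$, $h\ge2$ and $h\ge e^{K^2/4-CK}$. The rate is $\mathcal B=(\lambda+1)\|S\|$.

*The norm.* It is monotone in the moduli of the coordinates. Every coordinate lies in some $H(a)$, and $|H(a)|\le h$. Therefore
$$
\|z\|_1/h\le\|z\|\le\|z\|_1 .
$$
If $z$ is supported on $H(a)$, then $\|z\|\le\|z\|_\infty$.

A string in $T(a)\cap H(b)$ must be the longest common prefix of $a$ and $b$. So this intersection has at most one element, and every sign vector supported on $T(a)$ belongs to $\mathcal F$. Consequently $\|z\|=\|z\|_1$ if $z$ is supported on $T(a)$.

*The rate is convex and $K$-tight.* Each $S_v$ is a seminorm of $y$, so monotonicity of the norm gives convexity. Coordinatewise Khintchine and Jensen give $\|S\|\le\sqrt2\,\widehat{\mathcal R}$, that is, $\mathcal B\le K\widehat{\mathcal R}$.

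For a tree of any depth, let $M^*$ be the vector of maximal functions of the coordinates of $\sum_t\epsilon_t\mathbf y_t$. Applying Lemma 4 to each coordinate,
$$
\mathbb E\|M^*\|\le\lambda\,\mathbb E\|S\|+\gamma(\lambda)\,\mathbb E\|M^*\|_1\le\lambda\,\mathbb E\|S\|+\frac{\mathbb E\|M^*\|}{\lambda+1}.
$$
Thus $\mathbb E\|M^*\|\le(\lambda+1)\mathbb E\|S\|$, and $\mathcal B$ passes the test.

*The adversary.* Use $h$ phases of $m=h^2$ rounds each. In phase $i$, let $v=a_{1:i-1}$ and play
$$
y_t=(\beta_t-1/m)\,e_v,
$$
where the $\beta_t$ are independent Bernoulli variables with mean $1/m$. After the first jump $\beta_t=1$, play zero for the rest of the phase. Set $a_i=+1$ if a jump occurred, and $a_i=-1$ otherwise. This is a martingale difference sequence in $\mathcal Y$.

The sum $\sum_ty_t$ equals $-1$ on every coordinate of $T(a)$. Therefore
$$
\mathbb E\Big\|\sum_ty_t\Big\|\ge\mathbb E|T(a)|=h(1-1/m)^m\ge h/4 .
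$$
On $T(a)$ we have $S_v=1/h$. On $H(a)$ we have $S_v^2\le(m-1)/m^2+(1-1/m)^2\le1$. All other coordinates vanish, so $\|S\|\le2$. By (1), the gap at horizon $h^3$ is at least
$$
\frac h{8(\lambda+1)}\ge e^{K^2/4-CK}.\qquad\blacksquare
$$

**Proof of Corollary 11.** Use the space and the sequence $y$ from the preceding proof. The rate $K\widehat{\mathcal R}$ dominates $\mathcal B$, so it passes the test.

Each coordinate satisfies $\sum_t|y_{t,v}|\le2$, so $H(a)$ contributes at most 2 to $\widehat{\mathcal R}(y)$. The set $T(a)$ contributes at most $\sum_{v\in T(a)}S_v\le1$. The first ratio is therefore at least $h/12$.

For the second ratio, use $h$ rounds. Take independent signs $\tau_i$ and Bernoulli variables $\beta_i$ with mean $h^{-1/2}$. Set $a_i=-1$ exactly when $\beta_i=1$, and put $d_i=\tau_i\beta_ie_{a_{1:i-1}}$. The sum $\sum_id_i$ is a sign vector on $T(a)$, so its expected norm is $\sqrt h$.

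The tangent sequence is $d'_i=\tau'_i\beta'_ie_{a_{1:i-1}}$, with independent copies $\tau',\beta'$. The part of its sum on $H(a)$ has norm at most 1. The part on $T(a)$ has expected norm $\sum_i\mathbb E\beta_i\beta'_i=1$. The ratio is at least $\sqrt h/2$. $\blacksquare$

## Appendix B: Relaxations

**Proof of Lemma 12.** We use the following case of the minimax theorem [18]. On the product of a compact convex set and a convex set, minimum and supremum can be exchanged for a function that is affine in each variable and continuous in the first.

Apply this to $\mathcal F$ and the finitely supported distributions $p$ on $\mathcal Y$:
$$
\min_{\hat y\in\mathcal F}\sup_{y_t}\big[\langle\hat y,y_t\rangle+\mathbf{Rel}(y_{1:t})\big]=\sup_p\big[\mathbb E_p\mathbf{Rel}(y_{1:t})-\|\mathbb E_py_t\|\big].
$$
Draw $z_t$ from $p$, and follow each of its values by a nearly optimal continuation. The triangle inequality shows that the right side is at most $\mathbf{Rel}(y_{1:t-1})$.

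Summing over the rounds gives
$$
\sum_t\langle\hat y_t,y_t\rangle+\mathbf{Rel}(y_{1:n})\le\mathbf{Rel}(\emptyset).
$$
Since $\mathbf{Rel}(y_{1:n})=\|\sum_ty_t\|-\kappa\mathcal B(y_{1:n})$, this is the claimed bound. $\blacksquare$
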